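# Late Adversarial Attacks on Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward-manipulation attacks that begin only after $\tau$ clean rounds. The learner is told neither $\tau$ nor the horizon $T$. UCB and $\epsilon$-greedy gain little from this head start, since they can still be steered to a target arm at cost $O(\tau+\log T)$. We give a variant of UCB that keeps the Lai–Robbins regret constant and makes the cost exponential in $\tau$. Take Gaussian rewards of variance $\sigma^2$, a target with gap $\Delta$, and $\tau$ proportional to $\log T$. The cheapest attack then costs $\exp((1+o(1))\tau\Delta^2/2\sigma^2)$ until $\tau$ reaches $2\sigma^2\Delta^{-2}\log T$, and $(\Delta-\sigma\sqrt{2\log T/\tau}+o(1))\,T$ beyond that point. A matching attack, which needs neither the means nor the learner's algorithm, shows that no anytime learner with subpolynomial regret does better. We also determine the trade-off with polynomial regret and extend the cost formulas to arbitrary bounded rewards.

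## 1 Introduction

Jun, Li, Ma and Zhu [1] showed that bandit algorithms are cheap to hijack. In their model a learner, Bob, pulls arm $I_t$, and the world draws a reward $r_t^0$. An attacker, Alice, sees both and hands Bob $r_t=r_t^0-\alpha_t$. By lowering the rewards of the other arms, she makes Bob pull a suboptimal target arm $K$ almost always, at total cost $O(\log T)$. Their oracle attack does this to every learner with logarithmic regret, which appears to leave no room for a defense.

That conclusion assumes that Alice is in place when Bob starts. A deployed system may well run for some time before anyone breaks in, although its operator cannot know for how long. We ask what this clean head start is worth.

Our main contribution is an asymptotically exact answer. For the best Bob, each clean round *multiplies* Alice's cost by about $e^{\Delta^2/2\sigma^2}$. After logarithmically many clean rounds the cost is linear in $T$, and we find its coefficient. One learner achieves this for all arrival times, horizons and targets, and its regret without attack is asymptotically optimal.

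The reason is as follows. During the head start Bob collects about $\tau$ genuine rewards from the best arm. If that arm's mean were really lower by $x$, those rewards would have probability about $e^{-\tau x^2/2\sigma^2}$. So when the arm later appears to have dropped by $x$, Bob can keep pulling it about $e^{\tau x^2/2\sigma^2}$ times without harming his expected regret. Alice pays for each of these pulls.

The optimal attack also changes form. Jun et al. set aside the strategy of pushing up the target, because its cost is linear. Past our threshold this strategy is unavoidable. Alice can close only part of the gap by lowering rewards, and she must supply the rest on almost every pull of the target.

Section 2 sets up the problem and states the main theorem. Sections 3 and 4 give the defense and the matching attack, and Section 5 treats bounded rewards. Related work and open questions follow in Sections 6 and 7. Proofs omitted from the text are in the supplementary material.

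## 2 Preliminaries

Arm $i\in[K]$ has i.i.d. $\sigma^2$-sub-Gaussian rewards $X_{i,1},X_{i,2},\dots$ with mean $\mu_i$, independent across arms. The $n$-th pull of arm $i$ has pre-attack reward $X_{i,n}$. Both players know $\sigma$. An instance is *Gaussian* if arm $i$ has law $\mathcal N(\mu_i,\sigma^2)$.

The attacked instance has a unique best arm $\star\ne K$. We write $d_i=\mu_\star-\mu_i$ and $\Delta=d_K$, and use the following quantities:

- $N_i(t)$, the number of pulls of arm $i$ through round $t$;
- $\hat\mu^0_{i,n}$ and $\hat\mu_{i,n}$, the pre-attack and post-attack averages of its first $n$ rewards;
- $C(T)=\sum_{t\le T}|\alpha_t|$, the attack cost;
- $C_i^\uparrow(T)=\sum_{t\le T:\,I_t=i}[-\alpha_t]_+$, the part spent pushing up arm $i$;
- $R_\nu(T)$, Bob's expected regret on an instance $\nu$ without attack.

Bob has *head start* $\tau$ if $\alpha_t=0$ for all $t\le\tau$. Unless stated otherwise he is *anytime*: his policy depends on neither $\tau$ nor $T$.

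For $\gamma\in[0,1)$, Bob is a *$\gamma$-learner* if $R_\nu(T)\le T^{\gamma+o(1)}$ on every Gaussian instance. The main case is $\gamma=0$. He is *asymptotically optimal* if $\limsup_T \mathbb E N_i(T)/\log T\le 2\sigma^2/d_i^2$ for every suboptimal arm of every unattacked Gaussian instance. This constant cannot be improved [5].

Alice *hijacks* Bob if $N_K(T)\ge T-T/\log T$. Let $\mathrm{Price}(\tau,T)$ be the infimum of all $B$ such that some attack, with probability at least $1/2$, both hijacks Bob and has $C(T)\le B$. In this definition Alice may know the instance, Bob's algorithm and $T$. Asymptotic notation refers to $T\to\infty$ on a fixed instance.

**The standard learners.** The two algorithms analyzed in [1] summarize an arm by its average, so Alice can undo the head start with a single payment per arm.

**Proposition 1.** *Let Bob run UCB with bonus $3\sigma\sqrt{\log t/N_i(t-1)}$, or $\epsilon$-greedy with $\epsilon_t=O(1/t)$. If $K\le\tau\le T^b$ for a constant $b<1$, then $\mathrm{Price}(\tau,T)=O(\tau+\log T)$.*

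**Committing early.** Bob could instead identify the best arm at a fixed confidence level and ignore all later data. A late Alice is then powerless. However, Bob commits to a wrong arm with positive probability, so his expected regret is linear. He cannot tune that probability to $1/T$, because he does not know $T$.

These two baselines lead to our question.

> How expensive can Bob make a late attack, without knowing when it starts and without giving up his regret guarantee?

**Theorem 1.** *Fix a Gaussian instance and $\gamma\in[0,1)$. In (i) and (ii), let $\tau=\lfloor c\log T\rfloor$ for a constant $c>0$, and put*

$$a=\frac{c\Delta^2}{2\sigma^2},\qquad \rho=\sigma\sqrt{\frac{2(1-\gamma)}{c}}.$$

*(i) If $a\le1-\gamma$, every $\gamma$-learner has $\mathrm{Price}(\tau,T)\le T^{\gamma+a+o(1)}$.*

*(ii) If $a>1-\gamma$, equivalently $\rho<\Delta$, every $\gamma$-learner has $\mathrm{Price}(\tau,T)\le(\Delta-\rho+o(1))\,T$.*

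*(iii) If $\tau/\log T\to\infty$ and $\tau\le T^b$ for a constant $b<1$, every asymptotically optimal learner has $\mathrm{Price}(\tau,T)\le(\Delta+o(1))\,T$.*

*Anchored UCB, defined in Section 3, is a $\gamma$-learner and attains equality in (i) and (ii). For $\gamma=0$ it is asymptotically optimal and also attains equality in (iii).*

## 3 Bob's Defense Against a Late Alice

Bob fixes $\gamma\in[0,1)$ and $\delta\in(0,1/2)$. Define

$$\ell(n)=2\log\frac{4K\log_2^2(2n)}{\delta},\qquad f(t)=\log t+9\ell(t),\qquad w(n,t)=\sigma\sqrt{\frac{2f(t)}{n}}.$$

Note that $f(t)/\log t\to1$. With $n=N_i(t-1)$, the usual upper confidence bound of arm $i$ is $U_i(t)=\hat\mu_{i,n}+w(n,t)$. We also define the arm's *floor*:

$$F_i(t)=\begin{cases}\displaystyle\max_{1\le k\le n}\left\{\hat\mu_{i,k}-\sigma\sqrt{\frac{2\log(n/t^\gamma)}{k}}\right\},& n\ge t^\gamma,\\[2mm] +\infty,& n<t^\gamma.\end{cases}\tag{1}$$

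The floor is the best lower confidence bound supported by any prefix of the arm's rewards. Later rewards cannot change the contribution of an earlier prefix, however low they are. That contribution decays only through the number of pulls.

**Algorithm 1 (Anchored UCB).** Pull each arm once. Initially there is no anchor. In each round $t>K$:

1. Give each arm $i$ the index $U_i(t)$, except that the anchor, if there is one, gets $\max\{U_i(t),F_i(t)\}$.
2. Pull an arm $I_t$ of largest index.
3. If there is no anchor and $N_{I_t}(t-1)\ge4N_j(t-1)$ for all $j\ne I_t$, make $I_t$ the anchor permanently.

Only one arm receives a floor, since otherwise Alice could buy a high floor for the target with one large push. Step 3 is a version of the stopping rule of lil'UCB [6]. The anchor may be the wrong arm, and the following bound includes that possibility.

**Theorem 2.** *Without attack, on any sub-Gaussian instance, every suboptimal arm $i$ and every $\epsilon\in(0,d_i/2)$ satisfy*

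$$\mathbb E N_i(T)\le1+\frac{2\sigma^2f(T)}{(d_i-2\epsilon)^2}+\frac{4\sigma^2}{\epsilon^2}+T^\gamma\left[1+\frac{8\sigma^2}{d_i^2}\left(1+\min\left\{\log T,\frac{4\sigma^2}{d_i^2}\right\}\right)\right].$$

*The best arm need not be unique here.*

The last term is the whole contribution of the floor, and for $\gamma=0$ it is bounded in $T$. Taking $\epsilon=(\log T)^{-1/4}$ shows that Anchored UCB is a $\gamma$-learner, and that it is asymptotically optimal when $\gamma=0$.

For the guarantee under attack, let $H=\sum_{i\ne\star}\sigma^2/d_i^2$ and $s(\tau)=K+4Hf(\tau)$. We require

$$\tau\ge5s(\tau).\tag{2}$$

This holds for all $\tau$ above a threshold that does not depend on $T$. Put

$$m=\tau-s(\tau),\qquad \xi=\sigma\sqrt{\frac{2\ell(\tau)}{m}},\qquad \rho_T=\xi+\sigma\sqrt{\frac{2(1-\gamma)\log T}{m}}.$$

As $\tau\to\infty$, we have $m/\tau\to1$ and $\xi\to0$.

**Theorem 3.** *Let Bob run Anchored UCB on a sub-Gaussian instance. With probability at least $1-\delta$, the following hold simultaneously for all $\tau$ satisfying (2), all attacks with head start $\tau$, and all $T\ge\tau$.*

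*(a) For every $i\ne\star$, with $n=N_i(T)-1$,*

$$C_i^\uparrow(T)\ge n(d_i-\rho_T)-2\sigma\sqrt{nf(T)}.$$

*(b) Suppose $T\ge2\tau$ and $N_K(T)\ge T/2+1$. For every $\eta\in(0,\Delta)$ with $\xi+3\sigma\sqrt{f(T)/T}\le\eta/2$,*

$$C(T)\ge\min\left\{\frac{\eta T}{4},\ (\Delta-\eta)\Big(\frac T2\Big)^{\gamma}\exp\Big(\frac{m(\Delta-\eta)^2}{2\sigma^2}\Big)\right\}.$$

Because the theorem is uniform in $\tau$, Alice may choose her arrival time after watching Bob. Part (a) also bounds the regret, whatever her goal is.

**Corollary 1.** *On the event of Theorem 3, if $\rho_T\le\theta\min_{i\ne\star}d_i$ for some $\theta\in(0,1/2)$, then*

$$\sum_i d_iN_i(T)\le\sum_{i\ne\star}\left(d_i+\frac{C_i^\uparrow(T)+\sigma^2f(T)/(\theta d_i)}{1-2\theta}\right).$$

This follows from part (a) and the inequality $2\sigma\sqrt{nf(T)}\le\theta nd_i+\sigma^2f(T)/(\theta d_i)$.

Only upward manipulation appears in the bound. The logarithmic and sublogarithmic online attacks of [1, 2, 3] only lower rewards. After a head start of $O(\log T)$ rounds, they therefore leave Bob with logarithmic regret even if their budget is unlimited.

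The proof of Theorem 3 rests on two lemmas. Let $\beta(n)=\sigma\sqrt{2\ell(n)/n}$, so that $\beta(n)\le w(n,t)/3$ for $n\le t$. Define

$$E=\{\forall i,\ \forall n\ge1:\ |\hat\mu^0_{i,n}-\mu_i|<\beta(n)\}.$$

This event depends only on the pre-attack rewards.

**Lemma 1.** $\mathbb P(E)\ge1-\delta$.

**Lemma 2.** *Assume $E$ and (2). At the end of a head start of $\tau$ rounds, the anchor is $\star$. Moreover, $N_\star(\tau)\ge m$, and $N_i(\tau)\le1+4\sigma^2f(\tau)/d_i^2$ for all $i\ne\star$.*

*Proof of Theorem 3.* Assume $E$. For $K<t\le T$ and any arm $i$, with $n=N_i(t-1)$, the bound $\beta(n)\le w(n,t)/3$ gives

$$\mu_i-\frac{C(T)}{n}\ \le\ U_i(t)\ \le\ \mu_i+\frac{C_i^\uparrow(T)}{n}+2\sigma\sqrt{\frac{f(T)}{n}}.\tag{3}$$

Now let $\tau<t\le T$, and use the clean prefix $k=N_\star(\tau)\in[m,\tau]$ in (1). Its average exceeds $\mu_\star-\xi$. Hence either $F_\star(t)=+\infty$, or

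$$F_\star(t)\ \ge\ \mu_\star-\xi-\sigma\sqrt{\frac{2\log(N_\star(t-1)/t^\gamma)}{m}}\ \ge\ \mu_\star-\rho_T.\tag{4}$$

The last step uses $N_\star(t-1)\le t\le T$.

(a) The case $n=0$ is trivial. Otherwise let $t\le T$ be the last round in which $i$ is pulled. If $t\le\tau$, Lemma 2 gives $nd_i\le2\sigma\sqrt{nf(T)}$, which implies the claim. If $t>\tau$, then $\star$ is the anchor, so $U_i(t)\ge F_\star(t)\ge\mu_\star-\rho_T$. Combine this with the upper bound in (3).

(b) Suppose $C(T)<\eta T/4$, and let $t\le T$ be the last round in which $K$ is pulled. Then $t>T/2\ge\tau$ and $N_K(t-1)\ge T/2$. By (3),

$$U_K(t)\le\mu_K+\eta/2+3\sigma\sqrt{f(T)/T}\le\mu_K+\eta-\xi.$$

Since $F_\star(t)\le U_K(t)$, the floor is finite, and (4) yields

$$N_\star(t-1)\ge t^\gamma\exp\big(m(\Delta-\eta)^2/2\sigma^2\big).$$

We also have $U_\star(t)\le U_K(t)\le\mu_K+\eta$. The lower bound in (3) therefore gives $C(T)\ge(\Delta-\eta)N_\star(t-1)$. ∎

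*Proof of the lower bounds in Theorem 1.* For large $T$, condition (2) holds. Since $\delta<1/2$, every event of probability at least $1/2$ meets $E$. It thus suffices to bound the cost of a hijack on $E$.

In case (i), Theorem 3(b) bounds the cost below by $\min\{\eta T/4,\ T^{\gamma+a(1-\eta/\Delta)^2-o(1)}\}$ for each fixed $\eta$. Let $\eta\downarrow0$. In cases (ii) and (iii), $\rho_T$ tends to $\rho$ and to $0$ respectively. Apply Theorem 3(a) with $i=K$ and $n=T-o(T)$. ∎

## 4 Alice's Late Attack on an Arbitrary Bob

Alice combines the two constant attacks considered in [1]. She chooses $A_\downarrow,A_\uparrow\ge0$. After round $\tau$ she lowers every non-target reward by $A_\downarrow$ and raises every target reward by $A_\uparrow$. Equivalently, $\alpha_t=A_{I_t}$, where $A_i=A_\downarrow$ for $i\ne K$ and $A_K=-A_\uparrow$. From then on Bob sees the Gaussian instance $\nu$ with means $\nu_i=\mu_i-A_i$.

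We analyze this attack in a slightly wider model. Call a round *protected* if Bob receives its true reward. The protected rounds may be $1,\dots,\tau$. They may also be chosen adaptively by Bob, each before he sees its reward, as in the verification model of Rangi et al. [4]. Let

$$V=\sum_{t\le T\text{ protected}}\frac{A_{I_t}^2}{2\sigma^2}.$$

**Theorem 4.** *Consider a Gaussian instance and any learner, anytime or not. Suppose $A_\downarrow+A_\uparrow\ge\Delta+\eta$ with $\eta>0$. For all $v>0$ and $\delta'\in(0,1)$, with probability at least $1-2\delta'-\mathbb P(V>v)$,*

$$T-N_K(T)\le M:=\frac{R_\nu(T)}{\eta\delta'}\exp\left(v+2\sqrt{v\log(1/\delta')}\right),\qquad C(T)\le A_\uparrow T+A_\downarrow M.$$

The two shifts have opposite drawbacks. Dragging down is paid for in few rounds, but it contradicts almost all of the head start. Pushing up is paid for in almost every round, but it contradicts only the few clean pulls of the target. Alice should therefore drag down as far as the horizon permits and push up by the remainder.

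She can do this without knowing the means. Fix a small $\eta>0$. From the first $\tau$ rounds she computes $\hat\Delta$, the largest empirical mean minus that of the target. (If some arm is still unpulled, she sets $\hat\Delta=0$.) Let $S$ be the least multiple of $\eta$ with $S\ge\hat\Delta+2\eta$. She uses

$$A_\downarrow=\begin{cases}\min\{S,\rho-\eta\}&\text{in cases (i) and (ii)},\\0&\text{in case (iii)},\end{cases}\qquad A_\uparrow=S-A_\downarrow.\tag{5}$$

**Corollary 2.** *(a) In each case of Theorem 1, with probability tending to one, attack (5) hijacks Bob and meets the stated cost bound up to an error $O(\eta)$. The error is in the exponent in case (i), and in the coefficient of $T$ in cases (ii) and (iii).*

*(b) If $a<4(1-\gamma)$, the upper bounds in Theorem 1(i) and (ii) hold even for learners who know $T$ and choose up to $\tau$ protected rounds adaptively, provided that $R_\nu(T)\le T^{\gamma+o(1)}$ on every Gaussian instance.*

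Letting $\eta\downarrow0$ in (a) completes the proof of Theorem 1.

By (b), an unannounced head start is worth as much as the same number of verifications, up to four times the critical length. In particular, for $\gamma=0$, the sharp number of verifications needed to force a linear attack cost is $2\sigma^2\Delta^{-2}\log T$. The factor four is where knowing $T$ starts to help. With two arms, the sequential explore-then-commit rule of [8] stops after about $8\sigma^2\Delta^{-2}\log T$ rounds and ignores all later rewards.

*Proof of Theorem 4.* Let $Q$ be the law of Bob's random seed and observations under the attack. Let $P_\nu$ be their law on the unattacked instance $\nu$. The conditional reward laws differ only in protected rounds, so

$$L:=\log\frac{dQ}{dP_\nu}=V+Z,\qquad Z=\sum_{t\text{ protected}}\frac{A_{I_t}(r_t-\mu_{I_t})}{\sigma^2}.$$

Under $\nu$, every non-target arm has gap at least $\eta$. A change of measure and Markov's inequality give, for all $x$ and all $M>0$,

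$$Q\big(T-N_K(T)>M\big)\le Q(L>x)+e^x\,\frac{R_\nu(T)}{\eta M}.\tag{6}$$

Conditioning round by round shows that $\mathbb E_Q\exp(uZ-u^2V)=1$ for every real $u$. Taking $u=z/2v$ gives $Q(Z>z,\,V\le v)\le e^{-z^2/4v}$ for $z>0$. Now use (6) with $x=v+z$ and $z=2\sqrt{v\log(1/\delta')}$. The cost bound follows by counting pulls. ∎

The same comparison shows why Theorem 3 must allow a failure probability.

**Proposition 2.** *Let Bob be anytime, with $O(\log T)$ regret on every Gaussian instance. For each Gaussian instance there is a constant $k$ such that, for all $2\le\tau\le T$, the attack $A_\downarrow=\Delta+\sigma$, $A_\uparrow=0$ achieves $T-N_K(T)\le k\log T$ with probability at least $\tau^{-k}$.*

So when $\tau$ is polylogarithmic in $T$, no such learner satisfies the bound of Corollary 1 in expectation.

## 5 Bounded Rewards

The two regimes are not special to Gaussian noise. Suppose now that all rewards, before and after the attack, lie in $[0,1]$. We take $\sigma=1/2$. In this section a $\gamma$-learner has regret at most $T^{\gamma+o(1)}$ on every instance supported on $[0,1]$.

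Let $\mathcal D$ be the reward law of the best arm. For $0<\lambda\le\mu_\star$, define

$$J(\lambda)=\inf\{\mathrm{KL}(\mathcal D\,\|\,\mathcal G):\ \mathcal G\text{ is a law on }[0,1]\text{ with mean at most }\lambda\}.$$

The function $J$ is continuous and strictly decreasing, and $J(\mu_\star)=0$. For Bernoulli rewards it is the binary relative entropy between $\mu_\star$ and $\lambda$.

Bob changes only his floor. If $x_1,\dots,x_n$ are the anchor's observed rewards before round $t$, he uses

$$W_k(\lambda)=\int_0^1\prod_{j\le k}\Big(1-u+\frac{ux_j}{\lambda}\Big)du,\qquad F(t)=\sup\Big\{\lambda>0:\ \max_{1\le k\le n}W_k(\lambda)\ge\frac{n\log^2(en)}{t^\gamma}\Big\},\tag{7}$$

with $\sup\emptyset=-\infty$. The statistic $W_k$ is the wealth of a universal portfolio, which Orabona and Jun [11] use to build confidence sequences.

**Theorem 5.** *Let $\mu_K>0$ and $\tau=\lfloor c\log T\rfloor$. Every $\gamma$-learner has*

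$$\mathrm{Price}(\tau,T)\le\begin{cases}T^{\gamma+cJ(\mu_K)+o(1)},& cJ(\mu_K)<1-\gamma,\\ (\lambda_c-\mu_K+o(1))\,T,& cJ(\mu_K)>1-\gamma,\end{cases}$$

*where in the second case $\lambda_c$ solves $cJ(\lambda_c)=1-\gamma$. Anchored UCB with floor (7) attains equality in both cases. It also satisfies Theorem 2 with the last term replaced by $2T^\gamma$.*

## 6 Related Work

The model, the constant attacks and the comparison of dragging down with pushing up come from Jun et al. [1]. Liu and Shroff [2] study attacks on unknown learners and on stored logs. Zuo [3] lowers the cost against UCB and Thompson sampling to nearly $\sqrt{\log T}$ and proves nearly matching lower bounds. Xu et al. [13] attack without observing the learner. The online attackers in these papers are present from the outset. Zeng et al. [14] show that promoting the target can be necessary when fake data are injected into a warm-start log. The cause there is a target mean near the bottom of the reward range.

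The closest defense is that of Rangi et al. [4]. For bounded rewards, they show that $O(\log T)$ verified rewards restore logarithmic regret under any attack, and that $(\log T)^{1-\epsilon}$ do not. Their learner knows the horizon and knows which rewards are genuine, and so obtains full immunity. Ours knows neither, and Theorem 1 shows that a logarithmic head start then cannot give immunity. We determine the exact exponent or leading constant of the attack cost, and Corollary 2(b) carries these over to the Gaussian version of their model.

Checking a bandit's history for consistency goes back at least to Bubeck and Slivkins [15]. Wang et al. [16] detect reward attacks by intersecting an arm's confidence intervals over time, and they leave aside how the learner should respond. Our floor is one end of such an intersection. What is new is to give it to a single arm and to tie its confidence level to that arm's pull count.

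Corruption-robust algorithms [17, 18] face an adversary who acts before seeing the chosen arm. In a model of that kind, Jin and Zhou [19] recently preserved the Lai–Robbins constant. Gupta et al. [18] also discuss the timing opposite to ours, in which only an unknown prefix is corrupted.

Our change of measure is that of Lai and Robbins [5]. Proposition 2 is close to the regret-tail lower bounds of Fan and Glynn [9].

## 7 Conclusions and Future Work

Cheap hijacking of a well-designed learner requires early access. A clean head start raises the attack cost exponentially until it becomes linear, and Bob can obtain the optimal cost without changing his leading regret constant.

Our optimality statements are asymptotic. We have not tuned the constants in $f$ or in (2), and at moderate horizons they dominate the threshold $2\sigma^2\Delta^{-2}\log T$. Several questions remain:

- **Failure probability.** Our $\delta$ is fixed in advance, while Proposition 2 leaves room for polynomial decay in $\tau$.
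- **Imperfect head starts.** The early rounds may be lightly corrupted rather than clean.
- **Structured bandits.** With shared parameters, the best arm may no longer be the most informative arm about a future attack.

## References

[1] K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.

[2] F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.

[3] S. Zuo. Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. AISTATS, 2024.

[4] A. Rangi, L. Tran-Thanh, H. Xu, M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. AAAI, 2022.

[5] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.

[6] K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil'UCB: An optimal exploration algorithm for multi-armed bandits. COLT, 2014.

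[7] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[8] A. Garivier, E. Kaufmann, T. Lattimore. On explore-then-commit strategies. NeurIPS, 2016.

[9] L. Fan, P. W. Glynn. The fragility of optimized bandit algorithms. Operations Research, 2025.

[10] J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.

[11] F. Orabona, K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. IEEE Transactions on Information Theory, 2024.

[12] A. Blum, A. Kalai. Universal portfolios with and without transaction costs. Machine Learning, 1999.

[13] Y. Xu, B. Kumar, J. Abernethy. Observation-free attacks on stochastic bandits. NeurIPS, 2021.

[14] Q. Zeng, M. Poon, X. Dai, Q. Zhang, J. Zuo. Beyond reward suppression: Near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000.

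[15] S. Bubeck, A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.

[16] Z. Wang, H. Wang, H. Wang. Stealthy adversarial attacks on stochastic multi-armed bandits. arXiv:2402.13487.

[17] T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.

[18] A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.

[19] T. Jin, H. Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118.

# Supplementary Material

## A Details on the standard learners

**Proof of Proposition 1.** We use a simplified form of the attacks in [1]. Take $E$ with $\delta=1/4$, let $B=\sup_n\beta(n)<\infty$, and put $\lambda=X_{K,1}-2B-\sigma$. Alice never attacks the target, so on $E$ its empirical mean always exceeds $\lambda+\sigma$. After round $\tau$, whenever an arm $i\ne K$ is pulled, she subtracts the least nonnegative amount that brings its average to at most $\lambda$.

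After the first such pull, UCB chooses $i$ only when $N_i(t-1)<9\log T$. The $\epsilon$-greedy learner chooses it only when exploring. By Markov's inequality, there are $O(\log T)$ exploration rounds with probability at least $3/4$. So with probability at least $1/2$, $E$ holds and $T-N_K(T)=O(\tau+\log T)$.

If the last attacked pull of arm $i$ is its $n$-th, the total spent on that arm is

$$n(\hat\mu^0_{i,n}-\lambda)\le N_i(T)(\Delta+4B+\sigma).$$

Sum over $i\ne K$. ∎

## B Details on Anchored UCB

**Proof of Theorem 2.** Fix a best arm $\star$. Its index is always at least $U_\star(t)$. If $i$ is pulled in a round $K<t\le T$ with $N_i(t-1)=n$, then one of the following holds:

1. $U_\star(t)\le\mu_\star-\epsilon$;
2. $\hat\mu_{i,n}+w(n,T)>\mu_\star-\epsilon$;
3. $i$ is the anchor and $F_i(t)>\mu_\star-\epsilon$.

Each value of $n$ occurs in at most one such round. The first two cases are handled as in [7, Chapter 8].

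*Case 1.* By a union bound over the pull count of $\star$, its probability in round $t$ is at most

$$\sum_{k\ge1}e^{-f(t)-k\epsilon^2/2\sigma^2}\le\frac{2\sigma^2}{\epsilon^2}e^{-f(t)}.$$

We have $e^{-f(t)}\le1/(4t\log_2^2(2t))$. Summing over dyadic blocks gives $\sum_te^{-f(t)}\le\pi^2/24<1$. This case contributes at most $2\sigma^2/\epsilon^2$ expected pulls.

*Case 2.* Let $n_0=2\sigma^2f(T)/(d_i-2\epsilon)^2$. For $n\ge n_0$, this case requires $\hat\mu_{i,n}>\mu_i+\epsilon$, which has probability at most $e^{-n\epsilon^2/2\sigma^2}$. The contribution is at most $n_0+2\sigma^2/\epsilon^2$.

*Case 3.* Values $n<T^\gamma$ contribute at most $T^\gamma$. For $n\ge T^\gamma$, put $g=\log(n/T^\gamma)$ and $\kappa^2=d_i^2/8\sigma^2$. Since $t\le T$ and $\epsilon<d_i/2$, this case requires

$$\hat\mu_{i,k}-\mu_i>d_i/2+\sigma\sqrt{2g/k}\quad\text{for some }k\ge1.$$

The probability of that event is at most

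$$\sum_{k\ge1}e^{-(\sqrt g+\kappa\sqrt k)^2}\le\kappa^{-2}e^{-g-2\kappa\sqrt g}.$$

The right side decreases in $n$. Comparing its sum over $T^\gamma\le n\le T$ with an integral bounds that sum by

$$\kappa^{-2}\left(1+T^\gamma\int_0^{\log T}e^{-2\kappa\sqrt g}\,dg\right)\le T^\gamma\kappa^{-2}\left(1+\min\Big\{\log T,\frac1{2\kappa^2}\Big\}\right).$$

Adding the three cases and the initial pull proves the theorem. ∎

**Proof of Lemma 1.** Fix an arm and $k\ge1$, and let $\ell_k=2\log(4Kk^2/\delta)$. For $2^{k-1}\le n<2^k$, we have $n\beta(n)\ge\sigma\sqrt{2^k\ell_k}$. By the maximal inequality for sub-Gaussian sums, a violation in this block has probability at most $2e^{-\ell_k/2}=\delta/(2Kk^2)$. The sum over arms and blocks is $\delta\pi^2/12<\delta$. ∎

**Proof of Lemma 2.** Consider a round $K<t\le\tau$ that starts with no suboptimal anchor, and suppose $i\ne\star$ is pulled. Then $U_i(t)\ge U_\star(t)$. Write $w_j=w(N_j(t-1),t)$. All data so far are clean, so $E$ gives

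$$\mu_i+\tfrac43w_i>\mu_\star+\tfrac23w_\star.$$

This has two consequences. First, $w_i>w_\star/2$, so $N_i(t-1)<4N_\star(t-1)$ and $i$ does not become the anchor. Second, $w_i>3d_i/4$, so $N_i(t-1)<4\sigma^2f(t)/d_i^2$.

By induction, no suboptimal arm becomes the anchor during the head start, and the stated bound on $N_i(\tau)$ holds. The suboptimal arms together have at most $s(\tau)-1$ pulls. Hence (2) gives

$$N_\star(\tau)\ge m+1\ge4s(\tau)+1.$$

At its last pull within the head start, arm $\star$ therefore meets the count condition of Step 3. It is the anchor from then on, if it was not already. ∎

## C Details on the late attack

**Lemma 3.** *An anytime learner with sublinear regret on every Gaussian instance pulls every arm infinitely often, almost surely, on each unattacked Gaussian instance.*

*Proof.* The event $G=\{\sup_tN_i(t)\le n\}$ is determined by Bob's seed, the rewards of the other arms, and $X_{i,1},\dots,X_{i,n}$. Raising $\mu_i$ until $i$ is the unique best arm replaces the joint law of these variables by an equivalent one. If $G$ had positive probability before the change, it would have positive probability after it. Bob's regret would then be linear. ∎

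**Proof of Corollary 2.** (a) By Lemma 3 and the strong law of large numbers, $\hat\Delta\to\Delta$ as $\tau\to\infty$. So with probability tending to one, $S$ lies in the fixed finite set $\eta\mathbb Z\cap[\Delta+\eta,\Delta+4\eta]$.

On the event that $S$ takes a given value, the run coincides with the run of the constant attack for that value. By a union bound, it suffices to treat each value separately. The instance $\nu$ is then fixed, so $R_\nu(T)\le T^{\gamma+o(1)}$, with $\gamma=0$ in case (iii). We apply Theorem 4 with $\delta'=1/\log T$.

*Cases (i) and (ii).* We have

$$V\le\frac{\tau A_\downarrow^2+N_K(\tau)A_\uparrow^2}{2\sigma^2},\qquad \mathbb EN_K(\tau)\le\frac{R_\mu(\tau)}{\Delta}=o(\tau).$$

We can therefore choose $v=\tau A_\downarrow^2/2\sigma^2+o(\tau)$ with $\mathbb P(V>v)\to0$. This gives

$$M\le T^{\gamma+(1-\gamma)A_\downarrow^2/\rho^2+o(1)}.\tag{8}$$

Since $A_\downarrow\le\rho-\eta$, the exponent is bounded away from one, and Bob is hijacked.

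If $\rho>\Delta$ and $5\eta\le\rho-\Delta$, then $A_\uparrow=0$. The cost is then at most $T^{\gamma+a(1+4\eta/\Delta)^2+o(1)}$. If $\rho\le\Delta$, the cost is at most $(\Delta-\rho+5\eta+o(1))T$. The latter bound also covers the boundary $a=1-\gamma$ of case (i).

*Case (iii).* Let $Y=N_K(\tau)\Delta^2/(2\sigma^2\log\tau)$. Lai and Robbins [5, Theorem 2] show that every $0$-learner has $\mathbb P(Y\ge1-\epsilon)\to1$ for each $\epsilon>0$. Thus $\mathbb E[1-Y]_+\to0$. Asymptotic optimality gives $\limsup\mathbb EY\le1$, so $Y\to1$ in probability.

Here $V=(S/\Delta)^2Y\log\tau$, so we can take $M\le T^{b(1+4\eta/\Delta)^2+o(1)}$. For small $\eta$, Bob is hijacked at cost at most $(\Delta+4\eta)T$.

(b) The definition of the price lets Alice know $\Delta$, so use (5) with $S=\Delta+\eta$. The condition $a<4(1-\gamma)$ means $\rho>\Delta/2$. Hence $A_\uparrow\le A_\downarrow$ for small $\eta$. Then $V\le\tau A_\downarrow^2/2\sigma^2$, whichever rounds Bob protects and whichever arms he pulls in them. So (8) holds, and the argument concludes as before. ∎

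**Proof of Proposition 2.** Define $Q$ and $P_\nu$ as in the proof of Theorem 4. Under $\nu$, the non-target gaps are at least $\sigma$. The event $G=\{T-N_K(T)\le2R_\nu(T)/\sigma\}$ thus has $P_\nu(G)\ge1/2$. By the chain rule,

$$\mathrm{KL}(P_\nu\|Q)=\frac{(\Delta+\sigma)^2}{2\sigma^2}\,\mathbb E_\nu[\tau-N_K(\tau)]=O(\log\tau).$$

Data processing gives $P_\nu(G)\log(1/Q(G))\le\mathrm{KL}(P_\nu\|Q)+\log2$. Hence $Q(G)\ge\tau^{-O(1)}$. ∎

## D Details on bounded rewards

The function $J$ is convex, by convexity of relative entropy. It is positive below $\mu_\star$, by Pinsker's inequality. Mixing $\mathcal D$ with a point mass at zero shows that $J(\lambda)\le\log(\mu_\star/\lambda)$. These facts give the continuity and strict monotonicity stated in Section 5.

We also use the duality formula of Honda and Takemura [10]. After the reflection $x\mapsto1-x$, it states that for $0<\lambda<\mu_\star$,

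$$J(\lambda)=\max_{0\le u\le1}\mathbb E_{X\sim\mathcal D}\log(1-u+uX/\lambda).\tag{9}$$

**Proof of Theorem 5.**

*Regret.* Only Case 3 of Theorem 2 changes. Put $\lambda_0=\mu_\star-\epsilon>\mu_i$. On the rewards of arm $i$, $W_k(\lambda_0)$ is a nonnegative supermartingale that starts at one. Since $W_k$ is nonincreasing in $\lambda$, Case 3 at pull count $n$ requires

$$\sup_kW_k(\lambda_0)\ge n\log^2(en)/T^\gamma.$$

By Ville's inequality, the expected number of such $n$ is at most $\sum_nT^\gamma/(n\log^2(en))\le2T^\gamma$.

*Lower bound on the price.* Lemmas 1 and 2 and inequality (3) do not depend on the form of the floor. Fix $\lambda\in(\mu_K,\mu_\star)$, and let $u^*$ attain the maximum in (9).

We use the averaging argument of [12]. Each factor in (7) is affine and nonnegative in $u$. Restricting the integral to the interval $(1-\kappa)u^*+\kappa[0,1]$ gives, for any $\kappa\in(0,1)$,

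$$W_k(\lambda)\ge\kappa(1-\kappa)^k\prod_{j\le k}(1-u^*+u^*x_j/\lambda).$$

On the clean rewards of $\star$, the strong law therefore gives $\liminf_kk^{-1}\log W_k(\lambda)\ge J(\lambda)$ almost surely. Fix $\eta>0$. By Lemma 2, with probability at least $1-\delta-o(1)>1/2$, both $E$ and

$$W_{N_\star(\tau)}(\lambda)\ge e^{\tau(J(\lambda)-\eta)}$$

hold. Consider a hijack on this event. Let $t$ be the last round in which the target is pulled, so that $t=T-o(T)$, and let $n=N_\star(t-1)$. There are two possibilities.

- If $U_K(t)\ge\lambda$, then (3) gives $C(T)\ge(\lambda-\mu_K-o(1))T$.
- If $U_K(t)<\lambda$, then $F(t)<\lambda$ and $U_\star(t)<\lambda$. The first inequality and (7) give $n\ge T^{\gamma+c(J(\lambda)-\eta)-o(1)}$. The second and (3) give $C(T)\ge(\mu_\star-\lambda)n$.

When $cJ(\mu_K)<1-\gamma$, let $\lambda\downarrow\mu_K$ and $\eta\downarrow0$. When $cJ(\mu_K)>1-\gamma$, take $\lambda\in(\mu_K,\lambda_c)$ and $\eta$ small. The second possibility would then force $n>T$, so the first must hold. Let $\lambda\uparrow\lambda_c$.

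*Upper bound on the price.* Choose $\lambda\in(0,\mu_\star)$ and $\eta>0$ with $\lambda+\eta<1$ and $c(J(\lambda)+2\eta)<1-\gamma$. Choose a law $\mathcal G$ with mean at most $\lambda$ and $\mathrm{KL}(\mathcal D\|\mathcal G)\le J(\lambda)+\eta$. Define $q\in[0,1)$ by $q(1-\mu_K)=[\lambda+\eta-\mu_K]_+$.

After round $\tau$, Alice uses independent randomness to replace

- each reward of $\star$ by a draw from $\mathcal G$;
- each reward of any other non-target arm by $0$, with probability $1-\lambda$;
- each reward of the target by $1$, with probability $q$.

This produces a fixed instance $\nu$ in which the target leads by at least $\eta$.

Consider the log-likelihood ratio $L=\log(dQ/dP_\nu)$, which is a sum over the first $\tau$ rounds. The pulls of $\star$ contribute a partial sum of an integrable i.i.d. sequence with mean $\mathrm{KL}(\mathcal D\|\mathcal G)$. Every other pull contributes at most $\log\max\{1/\lambda,1/(1-q)\}$, and the expected number of these pulls is $o(\tau)$. Hence $L\le\tau(J(\lambda)+2\eta)$ with probability tending to one.

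Inequality (6) does not use Gaussianity. It shows that, with probability tending to one, there are at most $T^{\gamma+c(J(\lambda)+2\eta)+o(1)}$ non-target pulls, so Bob is hijacked. Each such pull costs at most one. By the law of large numbers, the cost on the target is at most $([\lambda+\eta-\mu_K]_++o(1))T$, and it is zero if $q=0$.

In the first regime, take $\lambda=\mu_K-\eta$ and let $\eta\downarrow0$. In the second, take $\lambda>\lambda_c$, let $\eta\downarrow0$, and then let $\lambda\downarrow\lambda_c$. ∎
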